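# Sharp Limits on Spatial Correlation Robust Inference under Gaussian Covariance Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial t-tests can be calibrated to control size in a parametric family of Gaussian models. We determine what this guarantees when the errors are a weighted sum of independent members of the family. For any t-test with a positive semidefinite quadratic variance estimator and a nominal level of at most 10%, size is at most one half, and the tail beyond the critical value obeys a Cauchy bound. The SCPC test of Müller and Watson (2021) comes arbitrarily close to this bound in large samples, for suitable highly clustered spatial densities, under a sum of two of its own benchmark fields. The smallest multiple of the 5% SCPC critical value that is valid for all such sums in all designs is therefore $\cot(\pi/40)\approx 12.71$. We also show that checking sums of $k$ members determines the size of any such t-test to within $16/k$. For general families of covariance matrices the order $1/k$ cannot be improved, and an exact check is NP-hard.

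Key Words: Size control, HAR, Nugget effect, Gaussian quadratic form

JEL: C12, C21

## 1 Introduction

Spatial data usually vary at several scales. A county's income reflects regional shocks, local shocks and measurement error, and if these are independent their covariance matrices add. A test that is valid for each source of variation would ideally be valid for their sum. This paper finds out by how much that can fail, and what it takes to rule the failure out.

The question is central to the *spatial correlation principal components* (SCPC) method of Müller and Watson (2021), henceforth MW. The SCPC critical value controls size in Gaussian models with covariance function $\exp(-c\|r-s\|)$, for all $c\ge c_0$. MW extend this guarantee in two directions. Their Theorem 7 covers a general class of weakly correlated fields in large samples, for every continuous positive density of locations. Their Theorem 8 gives sufficient conditions for finite sample size control under mixtures of covariance matrices. These conditions have to be checked design by design, and MW find that they hold for a wide range of Matérn mixtures in designs based on U.S. states. This leaves open whether robustness to mixtures, like robustness to weak correlation, holds for every spatial density, and whether the conditions could be made necessary as well as sufficient.

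Earlier positive results rely on special structure. Bakirov and Székely (2005) show that the ordinary 5% t-test is valid under all diagonal covariance matrices, which is the basis of the cluster method of Ibragimov and Müller (2010). Dou (2024) derives optimal time series tests over a nonparametric class of spectra, working with a diagonal approximation. For general covariance models, Preinerstorfer and Pötscher (2016) trace size distortions to nearly singular covariance matrices within the model, and Pötscher and Preinerstorfer (2018) obtain valid critical values by numerical maximization over the model. The distortions studied here appear after such a maximization has been carried out exactly.

We obtain three sets of results, all for Gaussian errors. In this summary the nominal level is at most 10%.

(i) A t-test that is valid for each member of a family has size at most $1/2$ under mixtures, and SCPC comes arbitrarily close to this bound. In every spatial dimension and for every calibration of $c_0$, there is a smooth positive density of locations and a fixed sum of two benchmark fields under which, in large samples, the SCPC statistic divided by its critical value is nearly standard Cauchy.

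(ii) Robustness can nevertheless be verified to any accuracy from mixtures with few components. The size over all mixtures exceeds the size over mixtures of $k$ members by at most $16/k$, whatever the sample size, the variance estimator and the family. We also give a condition that can be checked one member at a time.

(iii) For general families of covariance matrices, the order $1/k$ is the best possible, and deciding whether size is controlled over all mixtures is NP-hard.

Two observations suffice to see the mechanism behind (i). Let $\tau=(u_1+u_2)/|u_1-u_2|$. If either error has negligible variance, then $|\tau|\approx1$, so a critical value slightly above one is valid in both cases. Under the average of the two covariance matrices, $\tau$ is Cauchy. The difficulty is to produce this effect with stationary fields, when the variance estimator, its rank and its critical value all adapt to the locations. We do so with small dense clusters of locations that take turns dominating the sample mean as $c$ increases.

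Section 2 sets up the problem. Section 3 gives the bound and the SCPC examples. Section 4 gives conditions for size control. Section 5 discusses computation and F-tests. All theorems are proved in the appendix.

## 2 Spatial t-statistics and covariance mixtures

Let $y=\mu\mathbf l+u$ with $u\sim\mathcal N(0,\Sigma)$, where $\mathbf l$ is the $n\times1$ vector of ones. Let $W$ be an $n\times q$ matrix of rank $q$ with $W'\mathbf l=0$. We consider t-statistics for $\mu$ that satisfy, under the null hypothesis,
$$\tau^2=(\mathbf l'u)^2/\|W'u\|^2 .$$
This covers every nonzero variance estimator that is a positive semidefinite quadratic form in the residuals. The test rejects if $|\tau|>\mathrm{cv}$, where $\mathrm{cv}>0$.

Let $\Omega$ be the covariance matrix of $X=(\mathbf l,\mathrm{cv}\,W)'u$, with coordinates numbered $0,\dots,q$, and let $D=\operatorname{diag}(1,-I_q)$. The rejection probability is $R(\Omega)=\mathbb P(X'DX>0)$. Partition
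$$\Omega=\Omega_{00}\begin{pmatrix}1&b'\\ b&\Gamma\end{pmatrix}.\tag{1}$$
If $b=0$, the numerator and denominator of $\tau$ are independent, and $R(\Omega)$ equals
$$J(\Gamma)=\mathbb P(Z_0^2>Z'\Gamma Z)=\frac1\pi\int_0^1\frac{\det(I+\Gamma/x)^{-1/2}}{\sqrt{x(1-x)}}\,dx .\tag{2}$$
Here $Z=(Z_1,\dots,Z_q)'$, and the $Z_j$ are independent standard normals. The integral representation holds for all positive semidefinite $\Gamma$. It is due to Bakirov and Székely (2005), and is restated in Section 7.2 of MW.

Let $\mathcal V$ be a set of positive definite $n\times n$ matrices. A *mixture* is a finite convex combination of elements of $\mathcal V$. This includes integrals over $\mathcal V$, since a convex set in a finite-dimensional space contains the mean of any distribution on it. By scale invariance, the weights need not sum to one. Let $\alpha_k$ be the supremum of the rejection probability over mixtures of at most $k$ elements, and let $\alpha_\infty=\sup_k\alpha_k$. Calibrating the critical value on $\mathcal V$ controls $\alpha_1$. Our interest is in $\alpha_\infty$.

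SCPC is defined as follows. Given distinct locations $s_1,\dots,s_n\in\mathbb R^d$, let $\Sigma(c)$ have entries $\exp(-c\|s_l-s_{l'}\|)$. Choose $c_0$ so that the average off-diagonal entry of $\Sigma(c_0)$ equals a given $\bar\rho_0\in(0,1)$. With $M=I-\mathbf l\mathbf l'/n$, let $r_1,r_2,\dots$ be orthogonal eigenvectors of $M\Sigma(c_0)M$, in decreasing order of eigenvalue and with $r_j'r_j=n$. The statistic $\tau(q)$ uses $W=(r_1,\dots,r_q)/\sqrt q$, and $\mathrm{cv}(q)$ is the smallest critical value with rejection probability at most $\alpha$ for all $c\ge c_0$. Finally, $\hat q$ minimizes
$$L(q)=\mathrm{cv}(q)\,\bar\chi_q/\sqrt q,\qquad \bar\chi_q=\mathbb E\sqrt{\chi^2_q},$$
over $1\le q<n$. This criterion is proportional to the expected length of the interval under i.i.d. errors. Write $\tau_{\rm SCPC}=\tau(\hat q)$ and $\mathrm{cv}_{\rm SCPC}=\mathrm{cv}(\hat q)$, and let $t_q$ be the two-sided level-$\alpha$ Student critical value with $q$ degrees of freedom.

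## 3 Worst-case size under mixtures

### 3.1 A bound for all t-statistics

**Theorem 1.** *Suppose $\alpha_1\le\mathbb P(\chi_1^2>1)\approx0.317$. Then under every mixture, and for all $x\ge1$,*
$$\mathbb P(|\tau|>x\,\mathrm{cv})\le\frac2\pi\arctan\frac1x .\tag{3}$$
*In particular, $\alpha_\infty\le1/2$.*

**Remark 3.1.** Validity for a member of $\mathcal V$ forces $\operatorname{tr}\Gamma\ge1$, a restriction on the bias of the variance estimator that is preserved by mixing. When $b=0$, passing from this restriction to (3) is a classical type of bound (cf. Hájek (1962)). The theorem allows arbitrary $b$.

### 3.2 Implications for SCPC

The bound (3) makes no use of stationarity or of the way SCPC is constructed, and it does not improve as the nominal level falls. The next theorem shows that it is nonetheless sharp for SCPC. Call a density *admissible* if it is infinitely differentiable and strictly positive on $[0,1]^d$. As in MW, the locations $\mathbf s=(s_1,\dots,s_n)$ are i.i.d. draws from the density, and rejection probabilities are conditional on $\mathbf s$.

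**Theorem 2.** *Let $d\ge1$, $0<\alpha\le0.1$, $0<\bar\rho_0<1$ and $\varepsilon>0$.*

*(i) There are an admissible density and positive constants $c_1,c_2,\zeta$ such that, with probability tending to one as $n\to\infty$, $\min(c_1,c_2)>c_0$ and, under $\Sigma=\Sigma(c_1)+\zeta\Sigma(c_2)$,*
$$\sup_{x>0}\Big|\mathbb P(|\tau_{\rm SCPC}|>x\,\mathrm{cv}_{\rm SCPC}\mid\mathbf s)-\frac2\pi\arctan\frac1x\Big|<\varepsilon .$$

*(ii) Let the integer $q^*\ge2$ satisfy $q^*\sqrt{\bar\rho_0}/(1-\sqrt{\bar\rho_0})<t_{q^*}^2$. There are an admissible density and positive constants $c_1,\zeta$ such that, with probability tending to one, $c_1>c_0$, $\hat q=q^*$, $|\mathrm{cv}_{\rm SCPC}-t_{q^*}|<\varepsilon$ and, under $\Sigma=I+(\zeta/n)\Sigma(c_1)$,*
$$\mathbb P(|\tau_{\rm SCPC}|>\mathrm{cv}_{\rm SCPC}\mid\mathbf s)>\tfrac12-\varepsilon .$$

**Remark 3.2.** By Theorems 1 and 2(i), the supremum over designs of the size of SCPC under mixtures of its benchmark models is exactly $1/2$. The smallest factor by which $\mathrm{cv}_{\rm SCPC}$ can be multiplied to restore level $\alpha$ in every design is exactly $\cot(\pi\alpha/2)$. A more cautious choice of $\bar\rho_0$ changes neither number.

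**Remark 3.3.** In part (ii) the SCPC test looks like an ordinary Student test. At the 5% level one may take $q^*=25$ for $\bar\rho_0=0.02$, or $q^*=10$ for $\bar\rho_0=0.10$. The errors are white noise plus a faint benchmark field, and every pairwise correlation is $O(1/n)$. This does not conflict with MW's Theorem 7, which concerns rescalings of a single fixed field. It shows that their theorem does not extend to sums of benchmark fields and white noise with weights that depend on $n$.

**Remark 3.4.** The densities in the proof are extremely concentrated, and we do not claim that distortions of this magnitude occur in the U.S. state designs. The conclusion is that some check of the design is indispensable.

## 4 Finite sample size control under mixtures

### 4.1 Correlation between numerator and denominator

The function $J$ is convex, so mixing can raise size only through the vector $b$ in (1). The following lemma bounds its effect from both sides. Let
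$$\nu(\Gamma)=\operatorname{tr}\,\Gamma(I+\Gamma)^{-1}.$$

**Lemma 3.** *Let $\Omega$ be positive definite with $\Omega_{00}=1$, and let $\omega_0$ be the unique positive eigenvalue of $D\Omega$. Then*

*(i) $1-\|b\|^2\le\omega_0\le1-b'(I+\Gamma)^{-1}b$;*

*(ii) $R(\Omega)\ge J(\Gamma)^{1/\omega_0}$;*

*(iii) if $\nu(\Gamma)\ge2$, then $R(\Omega)\le\omega_0^{\nu(\Gamma)/2-1}J(\Gamma)\le J(\Gamma)$.*

If $\Lambda'D\Lambda=D$, then $R(\Lambda\Omega\Lambda')=R(\Omega)$. The lemma may therefore be applied after any such change of coordinates.

**Theorem 4.** *Fix $\Lambda$ with $\Lambda'D\Lambda=D$, and compute $\Gamma$ from $\Lambda\Omega\Lambda'$ as in (1). If $J(\Gamma)\le\alpha$ and $\nu(\Gamma)\ge2$ for every element of $\mathcal V$, then $\alpha_\infty\le\alpha$.*

**Remark 4.1.** Taking $\Lambda=I$ gives a repair of SCPC for any $q\ge3$. Calibrate the critical value as if the sample mean were independent of the principal components, and increase it if necessary until $\nu\ge2$ for all $c\ge c_0$. The result is finite, because the matrices $\Sigma(c)$, $c_0\le c\le\infty$, form a compact set of positive definite matrices.

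**Remark 4.2.** Let $\Lambda$ diagonalize MW's benchmark covariance matrix of $X$, with resulting block $\Gamma_0$. Then $\Lambda'$ is a scaling of the eigenvector matrix in their Theorem 8. With this scaling, their inequalities for a given member require that, for every $j$, the sum of the $j$ smallest eigenvalues of $\Gamma$ exceed the same sum for $\Gamma_0$ by at least $1-\omega_0$. By weak majorization, this implies $J(\Gamma)\le J(\Gamma_0)=\alpha$ and $\nu(\Gamma)\ge\nu(\Gamma_0)$. So when $\nu(\Gamma_0)\ge2$, Theorem 4 contains the member-by-member form of their result and dispenses with the margin $1-\omega_0$. For a 5% Student test, $\nu(\Gamma_0)=qt_q^2/(q+t_q^2)>2$ for all $q\ge3$.

### 4.2 Mixtures with few components

The conditions of Theorem 4 are not necessary. An alternative is to compute the size over mixtures directly. Carathéodory's theorem reduces this to mixtures with about $q^2/2$ components. The next result shows that, for a given accuracy, the number of components need not depend on $q$ or $n$.

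**Theorem 5.** *(i) For every t-test of Section 2, every $\mathcal V$ and every $k\ge1$,*
$$\alpha_\infty\le\alpha_k+16/k .$$

*(ii) For every $0<\alpha\le0.1$ and $k\ge1$, there are a t-test and a finite set $\mathcal V$ with $\alpha_k\le\alpha$ and $\alpha_\infty\ge\alpha+\alpha^2/(40k)$.*

**Remark 4.3.** The theorem identifies the order in $k$, but not the constant. The matrices in part (ii) are not derived from a spatial model. The proof of part (i) combines Lemma 3 with Maurey's sampling argument (Pisier (1981)). Bomze and de Klerk (2002) obtain the same rate for quadratic functions on a simplex, with an error proportional to the range of the function.

## 5 Extensions and computational issues

### 5.1 Exact verification

The conditions of MW's Theorem 8 are quick to check. Unless P = NP, no condition that can be checked in polynomial time is both necessary and sufficient at the same level of generality.

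**Theorem 6.** *Fix a rational $\alpha\in(0,0.1]$. Given rational $W$ and $\mathrm{cv}$ and a finite list $\mathcal V$ of rational positive definite matrices, it is NP-hard to decide whether $\alpha_\infty>\alpha$. This remains true for inputs with $\alpha_1\le\alpha$.*

The reduction follows the pattern familiar from nonconvex quadratic programming (Sahni (1974)). Lemma 3 lets the vector $b$ act as a penalty on violated constraints. The theorem concerns general covariance matrices, and leaves open the complexity of the problem for the exponential family.

### 5.2 F-tests

Theorem 1 has no direct analogue for $m\ge2$ restrictions. Let $X$ have $m\le q$ independent $\mathcal N(0,\Omega)$ columns. Hotelling's test rejects when $X'DX$ has a positive eigenvalue. Choose $\gamma$ so that this has probability $\alpha$ under $\Omega_*=\operatorname{diag}(1,\gamma I_q)$. Let $\Lambda_t$ act on the first two coordinates with diagonal entries $\cosh t$ and off-diagonal entries $\sinh t$, and as the identity on the rest.

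Since $\Lambda_t'D\Lambda_t=D$, both matrices $\Lambda_{\pm t}\Omega_*\Lambda_{\pm t}'$ give rejection probability $\alpha$. As $t\to\infty$, their rescaled average tends to $\operatorname{diag}(1,1,0,\dots,0)$. In that limit $X'DX=\xi_0\xi_0'-\xi_1\xi_1'$ for independent $\xi_0,\xi_1\sim\mathcal N(0,I_m)$, which has a positive eigenvalue almost surely. Size under the mixture thus tends to one. MW calibrate their F-test over a larger family, in which the columns may have different covariance matrices, and we have not determined its worst-case size.

## A Appendix

Write $Q(t)=\mathbb P(\chi_1^2>t)$. This function is convex, and $Q''$ is decreasing. We begin with three facts.

First, $-\log\det$ is convex and integrals of log-convex functions are log-convex. So by (2), $J$ is log-convex. It is also decreasing in the positive semidefinite order, and $J(0)=1$. Moreover,
$$Q(\operatorname{tr}\Gamma)\le J(\Gamma)\le\frac2\pi\arctan\big((\operatorname{tr}\Gamma)^{-1/2}\big),\qquad J(\Gamma)\le\det(I+\Gamma)^{-1/2}.\tag{4}$$
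The first inequality is Jensen's, applied to $J(\Gamma)=\mathbb E\,Q(Z'\Gamma Z)$. The second holds with equality at rank one, and $\Gamma$ is a convex combination of rank one matrices with the same trace. The third is immediate from (2).

Second, let $\Omega$ be positive definite with $\Omega_{00}=1$. The matrix $D\Omega$ is similar to $\Omega^{1/2}D\Omega^{1/2}$, so its eigenvalues are $\omega_0,-\omega_1,\dots,-\omega_q$ with all $\omega_i>0$. As in MW's Theorem 2,
$$R(\Omega)=J\big(\operatorname{diag}(\omega_1,\dots,\omega_q)/\omega_0\big).\tag{5}$$
Computing the characteristic polynomial of $D\Omega$ by a Schur complement gives, for $x>0$,
$$(\omega_0-x)\prod_{i=1}^q(x+\omega_i)=\det(xI+\Gamma)\,\big[1-x-b'(xI+\Gamma)^{-1}b\big].\tag{6}$$
In particular, $1-\omega_0=b'(\omega_0I+\Gamma)^{-1}b\ge0$.

Third, the block $\Gamma$ of a mixture is a convex combination of the blocks $\Gamma$ of its components.

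**Proof of Theorem 1:** Since $\operatorname{tr}D\Omega=1-\operatorname{tr}\Gamma$, the argument of $J$ in (5) has trace
$$s=1+(\operatorname{tr}\Gamma-1)/\omega_0 .$$
For an element of $\mathcal V$, (4) gives $Q(s)\le R(\Omega)\le Q(1)$. Hence $s\ge1$, so $\operatorname{tr}\Gamma\ge1$. The last inequality carries over to every mixture. With critical value $x\,\mathrm{cv}$, every mixture therefore has $\operatorname{tr}\Gamma\ge x^2\ge1$, and then $s\ge x^2$ because $\omega_0\le1$. Now apply (4) to (5). $\blacksquare$

The proof of Theorem 2 uses the following designs. Fix masses $m_0>m_1\ge\dots\ge m_N>0$ with $\sum_Am_A=1$ and $\sum_Am_A^2=\bar\rho_0$. Fix $K\ge1$ pairs $(A_i,x_i)\in\{0,\dots,N\}\times(0,\infty)$, with consecutive pairs distinct. Let $\psi$ be a smooth density supported in the unit ball of $\mathbb R^d$, and let $e$ be a coordinate vector. For a large integer $h$, put $\delta_i=h^{-(4i+1)/d}$. The density $g_h$ has the following components.

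- *Site* $A=0,\dots,N$ is a copy of $\psi$ with center $Ahe$, radius $\delta_0$ and mass $m_{A,h}$.
- *Village* $i=1,\dots,K$ is a copy of $\psi$ with center $(A_ih+x_i)e$, radius $\delta_i$ and mass $h^{-i}$.
- The *background* is uniform on $[-(N+1)h,(N+1)h]^d$ and has mass $h^{-K-1}$.

Sites have *level* $0$, and village $i$ has level $i$. Choose $m_{A,h}\to m_A$ so that the total mass is one and $\mathbb E\exp(-\|s_1-s_2\|)=\bar\rho_0$. This is possible by the intermediate value theorem: the expectation is $\sum_Am_{A,h}^2+o(1)$ uniformly in the masses, and moving mass from site 1 to site 0 strictly increases this sum.

Label each observation by the component $B$ from which it was drawn, and let
$$V_B(c)=n^{-2}\sum_{l,l'\in B}\exp(-c\|s_l-s_{l'}\|).$$
For a component of level $i$, the probability limit of $V_B(c)$ is its squared mass times $\Psi(c\delta_i)$, where
$$\Psi(t)=\iint\exp(-t\|s-s'\|)\psi(s)\psi(s')\,ds\,ds'\asymp\min(1,t^{-d}).$$
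Let $c^*=(h^{2K}n)^{1/d}$, and let $\mathcal E_{n,h}$ be the event that:

(E1) the locations are distinct, $|c_0-1|<1/h$, and $c^*>1/\delta_K$;

(E2) for all $B$ and $0\le c\le1/\delta_K$, $V_B(c)$ is within a factor $1\pm1/h$ of its probability limit;

(E3) the sum of $\exp(-c^*\|s_l-s_{l'}\|)$ over pairs $l\ne l'$ that are not both in village $K$ is at most $Cn/h$.

For a suitable $C$ not depending on $h$, $\mathbb P(\mathcal E_{n,h})\to1$ as $n\to\infty$ with $h$ fixed. For (E1) and (E2), this follows from the law of large numbers for U-statistics and monotonicity in $c$.

For (E3), a pair of components with sub-densities $g_B,g_{B'}$ contributes $O(n^2(c^*)^{-d}\sup g_B\int g_{B'})$ to the expectation of the sum. If $B$ has level $i\le K-1$ and $B'$ has level at least $i$, then $\sup g_B\int g_{B'}=O(h^{2i+1})$. If $B$ is the background, this product is $O(1)$. The expectation is therefore $O(n/h)$. For fixed $h$, each term is at most one and has conditional mean $O(1/n)$ given either location. So the variance is $O(n)$, and Chebyshev's inequality applies.

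Call a sequence of samples indexed by $h\to\infty$ *regular* if each lies in $\mathcal E_{n,h}$ for some $n=n_h$. If a property holds eventually along every regular sequence, then for some fixed $h$ it holds on $\mathcal E_{n,h}$ for all $n$. It then holds with probability tending to one under $g_h$.

Let $Y=n^{-1}(\mathbf l,r_1,\dots,r_N)'u$, so that $\tau(q)^2=qY_0^2/\sum_{j=1}^qY_j^2$ for $q\le N$. Write $\operatorname{Var}_c$ for variances under $\Sigma(c)$, and put $\Xi(c)=\operatorname{Var}_c(Y)/\operatorname{Var}_c(Y_0)$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the positive eigenvalues of $\operatorname{diag}(m)-mm'$.

**Lemma 7.** *Every regular sequence has a subsequence with the following properties. There are functions $\varphi_j$ on $\{0,\dots,N\}$, with $1,\varphi_1,\dots,\varphi_N$ orthonormal under $m$, such that*
$$(m_A-\lambda_j)\varphi_j(A)=\kappa_j,\qquad\kappa_j=\sum_{A'}m_{A'}^2\varphi_j(A').\tag{7}$$
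*Define $v(A,x)\in\mathbb R^{N+1}$ by $v_0=1$ and $v_j=e^{-x}\varphi_j(A)-(1-e^{-x})\kappa_j/\lambda_j$. Let*
$$\Xi_0=\bar\rho_0^{-1}\sum_Am_A^2\,v(A,0)v(A,0)',\qquad \Xi_i=v(A_i,x_i)v(A_i,x_i)'\ \ (1\le i\le K),\qquad\Xi_{K+1}=I .$$

*(a) For any $c_h\ge c_0$, the sequence $\Xi(c_h)$ is bounded, and each of its limit points lies on a segment $[\Xi_i,\Xi_{i+1}]$ with $0\le i\le K$.*

*(b) For $1\le i\le K$, $h^{2i}\operatorname{Var}_{1/\delta_i}(Y)\to\Psi(1)\Xi_i$. For $1\le i<K$, every point of $[\Xi_i,\Xi_{i+1}]$ is the limit of $\Xi(c_h)$ for some $c_h\ge c_0$.*

*Proof.* Let $H$ be the $n\times(N+1)$ matrix of site indicators. Then $n^{-1}(\Sigma(c_0)-HH')\to0$ in Frobenius norm, and $n^{-1}H'MH\to\operatorname{diag}(m)-mm'$. Hence the $N$ largest eigenvalues $\hat\lambda_j$ of $n^{-1}M\Sigma(c_0)M$ converge to the $\lambda_j$. The eigenvector equation reads
$$\hat\lambda_jr_{j,l}=f_j(s_l)-n^{-1}\sum_{l'}f_j(s_{l'}),\qquad f_j(s)=n^{-1}\sum_{l'}\exp(-c_0\|s-s_{l'}\|)\,r_{j,l'} .$$
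Since $n^{-1}\sum_l|r_{j,l}|\le1$, the function $f_j$ is bounded by one and $c_0$-Lipschitz. The entries of $r_j$ are thus bounded, and along a subsequence they converge uniformly on each site $A$ to a constant $\varphi_j(A)$. Orthonormality passes to the limit.

On a site or village centered at $(Ah+x)e$, $f_j$ then converges uniformly to $e^{-x}m_A\varphi_j(A)$. Its sample mean converges to $\kappa_j$. Setting $x=0$ gives (7), and it follows that the rows of $(\mathbf l,r_1,\dots,r_N)$ converge uniformly to $v(A,x)$ on that component.

All entries of $\Sigma(c)$ are positive. Therefore, uniformly in $c$, such a component $B$ contributes $v(A,x)\,n^{-1}\sum_{l\in B}u_l$ to $Y$, up to an error with variance $o(V_B(c))$. For the same reason, the contribution of the background $B$ has variance $O(V_B(c))$, and $\Xi(c)$ is bounded. We consider three ranges of $c$.

*Range $c_0\le c\le1/\delta_K$.* Write $c^d=h^{4w+1}$ with $w\le K$. By (E2), a component of level $i$ has
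$$V_B(c)\asymp h^{-2i}\min(1,h^{-4(w-i)})=h^{-2w-2|i-w|}.\tag{8}$$
The background has $V_B(c)=O(h^{-2K-2}c^{-d})$, which is negligible relative to the sites. If $w\le0$, all villages are negligible as well. If $i\le w\le i+1$, all levels other than $i$ and $i+1$ are negligible.

Distinct sites have covariance at most $e^{-h/4}$. When $w\ge0$, we have $c\ge h^{1/d}$, and the distances between the components of levels $i$ and $i+1$ are bounded away from zero. In either case, the covariances between the remaining components vanish faster than any power of $h$, and so are negligible by (8). The variances of the sites are asymptotically proportional to $m_A^2$. This proves (a) in this range.

Taking $w=i$ gives the first claim in (b). As $w$ moves from $i$ to $i+1$, the ratio of the variances of villages $i+1$ and $i$ moves continuously from order $h^{-2}$ to order $h^2$. This gives the second claim.

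*Range $1/\delta_K\le c\le c^*$.* The Fourier transform of $c^d\exp(-c\|s\|)$ is a fixed multiple of $(1+\|\xi\|^2/c^2)^{-(d+1)/2}$, which is nondecreasing in $c$. So $c^dV_B(c)$ is nondecreasing in $c$. For village $K$, it is at least its value at $1/\delta_K$, which has order $h^{2K+1}$. For every other component, it is at most its value at $c^*$, which is $O(h^{2K})$ by (E3). Thus $\Xi(c)\to\Xi_K$.

*Range $c\ge c^*$.* The diagonal of $\Sigma(c)$ contributes $I/n$ to $\operatorname{Var}_c(Y)$. The off-diagonal entries within village $K$ contribute a nonnegative multiple of $\Xi_K+o(1)$. By (E3), the other entries contribute $O(1/(hn))$. All limit points therefore lie on $[\Xi_K,I]$. $\square$

**Proof of Theorem 2:** SCPC is invariant to shifting and rescaling the locations, so it suffices to use the densities $g_h$. Let $p=\sqrt{\bar\rho_0}$ and $\vartheta=p/(1-p)$. Take $m_1=N^{-1/2}$ and $m_2=\dots=m_N$, with $m_0\to p$ chosen to satisfy the two constraints on $m$.

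Limits are taken first along the subsequences of Lemma 7, and then as $N\to\infty$. The bounds below are uniform over the possible functions $\varphi_j$, so a single large $N$ serves for all regular sequences.

*Step 1: eigenfunctions.* By interlacing, $\lambda_3=\dots=\lambda_N=m_2$. By (7), the eigenfunctions with eigenvalue $m_2$ have $\kappa_j=0$ and vanish at sites 0 and 1. They span the $N-2$ contrasts among sites $2,\dots,N$. Hence $\lambda_2>m_2$, the functions $\varphi_1,\varphi_2$ are constant on sites $2,\dots,N$, and $v_j(0,x)=v_j(1,x)=0$ for $j\ge3$.

Apart from its first diagonal entry, $\operatorname{diag}(m)-mm'$ tends to zero in operator norm. So $\lambda_1\to p(1-p)$. By (7) and the normalization, with a suitable choice of sign,
$$\varphi_1(0)\to\vartheta^{-1/2},\qquad\varphi_1(1),\ \varphi_1(2),\ -\kappa_1/\lambda_1\to-\vartheta^{1/2}.$$

The functions $1,\varphi_1,\varphi_2$ form an orthonormal basis of the functions that are constant on each of the blocks $\{0\}$, $\{1\}$ and $\{2,\dots,N\}$. So on each block, $1+\varphi_1^2+\varphi_2^2$ is the reciprocal of the block's mass. This gives $\varphi_2(0)\to0$, $\varphi_2(2)\to0$ and $|\varphi_2(1)|\to\infty$. Also $|\kappa_2|/\lambda_2\le|\varphi_2(2)|$ by (7).

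We use three types of village. Type G has $(A,x)=(1,1)$. Its vector $v_G$ satisfies $v_{G,1}\to-\vartheta^{1/2}$ and $|v_{G,2}|\to\infty$. Given $\beta>0$, types $+$ and $-$ have $(A,x)=(0,x_\pm)$, where
$$e^{-x_\pm}\vartheta^{-1/2}-(1-e^{-x_\pm})\vartheta^{1/2}=\pm\beta .$$
Type $+$ exists if $\beta<\vartheta^{-1/2}$, and type $-$ exists if $\beta<\vartheta^{1/2}$. Their vectors are $v_\pm=(1,\pm\beta+o(1),o(1),0,\dots,0)'$. The list of villages is $(\mathrm G,+,\mathrm G,-,\mathrm G)$ for part (i) and $(\mathrm G,+,\mathrm G)$ for part (ii). In both cases, every segment in Lemma 7(a) has $v_Gv_G'$ as an endpoint.

*Step 2: lower bounds on critical values.* Letting $c\to\infty$, and taking $c=1/\delta_2$ in Lemma 7(b), gives respectively
$$\mathrm{cv}(q)\ge t_q,\qquad \mathrm{cv}(q)\ge(1-o(1))\sqrt q/\beta\quad\text{uniformly in }q\le N.\tag{9}$$
For any $q$, Bessel's inequality gives $\tau(q)^2\ge qY_0^2/(n^{-1}\|u\|^2)$. Under $\Sigma(c_0)$ we have $\mathbb P(Y_0^2>\bar\rho_0/4)>0.6$ and $\mathbb P(n^{-1}\|u\|^2>4)\le1/4$. So $\mathrm{cv}(q)\ge p\sqrt q/4$, and
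$$\min_{q>N}L(q)\ge p\,\bar\chi_N/4\to\infty.\tag{10}$$

*Step 3: upper bound on critical values.* We claim that for fixed $q\ge2$,
$$\mathrm{cv}(q)\to\max(t_q,\sqrt q/\beta).\tag{11}$$
Let $C_0$ exceed the right-hand side, and restrict all vectors and matrices to coordinates $0,\dots,q$. As $N\to\infty$, $v_Gv_G'/\|v_G\|^2$ tends to the projection $\Pi$ on coordinate 2. The other endpoint of each segment tends to a matrix $\Xi^*$, which is either $I$ or $vv'$ with $v=(1,y,0,\dots,0)'$ and $|y|\ge\beta$. For $\Xi_0$ this holds with $y=\vartheta^{-1/2}$, because $\sum_{A\ge1}m_A^2v_j(A,0)^2\le m_1\to0$ for each $j$.

Rescale the points of the segments to unit trace. Their limit points are then nonzero nonnegative combinations of $\Xi^*$ and $\Pi$. Consider the closed event
$$qY_0^2\ge C_0^2\sum_{j=1}^qY_j^2$$
under such a covariance matrix. If $\Xi^*=vv'$, it has probability zero, since $C_0^2y^2>q$. If $\Xi^*=I$, its probability is at most that under $I$, which is less than $\alpha$.

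By the portmanteau theorem, for large $N$ the probability is less than $\alpha$ at every point of every segment. By Lemma 7(a) and the portmanteau theorem again, $\mathrm{cv}(q)\le C_0$ for large $h$. Together with (9), this proves (11).

*Step 4: part (i).* Choose $\beta<\min(\vartheta^{1/2},\vartheta^{-1/2},\sqrt2/t_2)$ so small that
$$\mathbb P\big(|Z_1+\beta\vartheta^{-1/2}Z_2|>2|Z_1-Z_2|\big)>0.1 .$$
This is possible because at $\beta=0$ the probability is $(\arctan\frac32-\arctan\frac12)/\pi>0.16$.

The segment $[\Xi_1,\Xi_2]$ contains a multiple of $v_+v_+'+(\beta^2/\vartheta)v_Gv_G'$. Under this matrix, $(Y_0,Y_1)$ converges in law to $(Z_1+\beta\vartheta^{-1/2}Z_2,\ \beta Z_1-\beta Z_2)$. So by Lemma 7(b), eventually $\mathrm{cv}(1)\ge2/\beta$, and
$$L(1)\ge2\bar\chi_1/\beta=(4/\pi)\bar\chi_2/\beta .$$
By (11), $L(2)\to\bar\chi_2/\beta$. By (9), $L(q)\ge(1-o(1))\bar\chi_3/\beta$ for $3\le q\le N$. With (10), it follows that eventually $\hat q=2$, and $\mathrm{cv}_{\rm SCPC}\to\sqrt2/\beta$.

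Take $c_1=1/\delta_2$, $c_2=1/\delta_4$ and $\zeta=h^4$. By Lemma 7(b), $h^4\operatorname{Var}(Y)\to\Psi(1)(v_+v_+'+v_-v_-')$. Thus $|\tau_{\rm SCPC}|/\mathrm{cv}_{\rm SCPC}$ converges in law to $|Z_1+Z_2|/|Z_1-Z_2|$, the absolute value of a standard Cauchy variable. The limit distribution function is continuous, so the convergence is uniform in $x$.

*Step 5: part (ii).* Take $\beta=\sqrt{q^*}/t_{q^*}$, which is less than $\vartheta^{-1/2}$ by assumption. By (11), $\mathrm{cv}(q^*)\to t_{q^*}$ and $L(q^*)\to\bar\chi_{q^*}/\beta$. Values $q>q^*$ are excluded by (9) and (10).

Values $q<q^*$ are excluded by (9), provided $t_q\,\mathbb ES_q>t_{q^*}\mathbb ES_{q^*}$, where $S_q^2=q^{-1}\sum_{j=1}^qZ_j^2$. To verify this, note that $\varsigma=t_qS_q/S_{q^*}$ is nondegenerate and independent of $(Z_0,S_{q^*})$, and that $\mathbb P(|Z_0|/S_{q^*}>\varsigma)=\alpha$. The two-sided Student tail is strictly convex, so Jensen's inequality gives $\mathbb E\varsigma>t_{q^*}$. Multiplying by $\mathbb ES_{q^*}$ gives the required inequality. Hence eventually $\hat q=q^*$.

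For a fixed $a>0$, take $c_1=1/\delta_2$ and $\zeta=ah^4/\Psi(1)$. Then $n\operatorname{Var}(Y)\to I+av_+v_+'$. With $\xi$ another independent standard normal, the rejection probability converges to the probability that
$$\beta^2(Z_0+\sqrt a\,\xi)^2>(Z_1+\beta\sqrt a\,\xi)^2+\sum_{j=2}^{q^*}Z_j^2 .$$
The terms in $a\xi^2$ cancel, leaving
$$2\beta\sqrt a\,\xi(\beta Z_0-Z_1)>\sum_{j=1}^{q^*}Z_j^2-\beta^2Z_0^2 .$$
This probability tends to $1/2$ as $a\to\infty$. Choose $a$, then $N$, then $h$ large enough. $\blacksquare$

**Proof of Lemma 3:** (i) The upper bound follows from (6) and $\omega_0\le1$. For the lower bound, the Rayleigh quotient of $\Omega^{1/2}D\Omega^{1/2}$ at $\Omega^{1/2}(1,0,\dots,0)'$ equals $1-\|b\|^2$.

(ii) We have $-\Omega^{1/2}D\Omega^{1/2}\preceq\Omega^{1/2}\operatorname{diag}(0,I_q)\Omega^{1/2}$, and the nonzero eigenvalues of the right-hand side are the eigenvalues $\gamma_i$ of $\Gamma$. With both lists in decreasing order, Weyl's inequality gives $\omega_i\le\gamma_i$ for $i\ge1$. So $R(\Omega)\ge J(\Gamma/\omega_0)$ by (5). Log-convexity and $J(0)=1$ give $J(\Gamma)\le J(\Gamma/\omega_0)^{\omega_0}$.

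(iii) Rotate coordinates so that $\Gamma$ is diagonal. Put $w_i=b_i^2/\gamma_i$, $w_0=1-\sum_{i\ge1}w_i>0$ and $\gamma_0=0$. Define
$$F(x)=\det(I+\Gamma/x)^{-1/2},\qquad S(x)=\frac{1-b'(xI+\Gamma)^{-1}b}{x}=\sum_{i=0}^q\frac{w_i}{x+\gamma_i}.$$
By (2), (5) and (6),
$$R(\Omega)=\frac1\pi\int_0^{\omega_0}\frac{x^{(q-1)/2}\,dx}{\sqrt{(\omega_0-x)\prod_{i\ge1}(x+\omega_i)}}=\frac1\pi\int_0^{\omega_0}\frac{F(x)\,dx}{x\sqrt{S(x)-1}} .$$

Substitute $y=1/S(x)$, which maps $(0,\omega_0)$ increasingly onto $(0,1)$. By the Cauchy–Schwarz inequality, $dy/dx=-S'(x)/S(x)^2\ge1$. The ratio $x/y=xS(x)$ is nondecreasing in $x$, so $x/y\le\omega_0$.

With $\nu=\nu(\Gamma)$, we have $d\log F/d\log x=\frac12\sum_i\gamma_i/(x+\gamma_i)\ge\nu/2$ on $(0,1]$. Since $\nu\ge2$,
$$\frac{F(x)}x\le\Big(\frac xy\Big)^{\nu/2-1}\frac{F(y)}y\le\omega_0^{\nu/2-1}\frac{F(y)}y .$$
Therefore
$$R(\Omega)\le\frac{\omega_0^{\nu/2-1}}\pi\int_0^1\frac{F(y)\,dy}{\sqrt{y(1-y)}}=\omega_0^{\nu/2-1}J(\Gamma).\qquad\blacksquare$$

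We record one consequence. If $\operatorname{tr}\Gamma\ge2.6$ and $\Gamma\preceq0.04\,I$, then $\nu(\Gamma)\ge2.5$ and $\omega_0\le1-\|b\|^2/1.04$, so that
$$R(\Omega)\le(1-\|b\|^2/5)\,J(\Gamma).\tag{12}$$
We will also use $Q(2.6)>0.106$.

**Proof of Theorem 4:** The function $J$ is convex and $\nu$ is concave. Every mixture therefore has $J(\Gamma)\le\alpha$ and $\nu(\Gamma)\ge2$, and Lemma 3(iii) applies. $\blacksquare$

**Proof of Theorem 5:** (i) Let $\Omega=\sum_ip_i\Omega_i$ be a mixture, and write $R(\Omega)=e^{-z}$. Write $\Omega^{1/2}D\Omega^{1/2}=OD\Delta O'$, with $O$ orthogonal and $\Delta$ diagonal and positive. Then $\Lambda=\Delta^{1/2}O'\Omega^{-1/2}$ satisfies $\Lambda'D\Lambda=D$ and $\Lambda\Omega\Lambda'=\Delta$.

Apply $\Lambda$ to all components, rescale them, and adjust the weights. This does not change $\alpha_k$. We may thus assume that every $\Omega_i$ has leading entry one, that $\sum_ip_ib_i=0$, and that $\Gamma=\sum_ip_i\Gamma_i$ is diagonal, with entries $\gamma_1\ge\dots\ge\gamma_q$. Then $J(\Gamma)=e^{-z}$.

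Let $r$ be the number of $\gamma_j$ that exceed one, and let $t=\sum_{j>r}\gamma_j$. By (4),
$$(r+t)\log2\le\sum_j\log(1+\gamma_j)\le2z ,$$
so $r+t\le3z$. Put $\eta=(3z+1)^2/k$. If $\eta\ge1$, then $R(\Omega)\le(3z+1)^2e^{-z}/k<7/k$, and there is nothing more to prove. Suppose then that $\eta<1$, which implies $k>r+1$.

Consider the polytope of probability vectors $\tilde p$ for which the first $r$ coordinates of $\sum_i\tilde p_ib_i$ vanish. It contains $p$, and each of its vertices has at most $r+1$ nonzero entries. Choose a random vertex with mean $p$, and let $(\tilde b,\tilde\Gamma)$ be the blocks of the corresponding mixture. Then $\mathbb E\tilde b=0$ and $\mathbb E\tilde\Gamma=\Gamma$. Since $\tilde b_j^2\le\tilde\Gamma_{jj}$, also $\mathbb E\|\tilde b\|^2\le t$.

Let $(\hat b,\hat\Gamma)$ be the average of $\lfloor k/(r+1)\rfloor$ independent copies. It corresponds to a mixture of at most $k$ components, and
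$$\mathbb E\|\hat b\|^2\le\frac{2(r+1)t}k\le\frac{(r+1+t)^2}{2k}\le\frac\eta2 .$$
By Lemma 3(i) and (ii), every realization satisfies $\log J(\hat\Gamma)\le(1-\|\hat b\|^2)\log\alpha_k$. Taking expectations and using the convexity of $\log J$ gives
$$-z\le(1-\eta/2)\log\alpha_k .$$
Thus $\alpha_k\ge e^{-z(1+\eta)}\ge e^{-z}(1-z\eta)$, and
$$R(\Omega)-\alpha_k\le z(3z+1)^2e^{-z}/k<16/k .$$
For the last inequality, the numerator is largest at $z=(4+\sqrt{19})/3$, where it is less than $15.1$.

(ii) Take $n=q+1$ and $\mathrm{cv}=1$. The matrix $(\mathbf l,W)$ is then invertible, so every positive definite $\Omega$ arises from some $\Sigma$. Let $\gamma=0.3\alpha$, and define $t$ by $Q(t)=\alpha+\alpha^2/(36k)$, so that $t>2.6$. With $e_1,\dots,e_q$ the coordinate vectors of $\mathbb R^q$, let the $q$ components have $\Omega_{00}=1$ and
$$b_i=\sqrt\gamma\,e_i,\qquad\Gamma_i=\gamma e_ie_i'+(t-\gamma)I/q .$$
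They are positive definite. The mixture with weights $p$ has $\|b\|^2=\gamma\|p\|^2$, $\operatorname{tr}\Gamma=t$ and $\operatorname{tr}\Gamma^2\le\gamma^2\|p\|^2+t^2/q$. For large $q$, (12) applies to every mixture.

Since $Q''$ is decreasing, $[Q(x)-Q(t)-Q'(t)(x-t)]/(x-t)^2$ is largest at $x=0$, where it is at most $t^{-2}$. Setting $x=Z'\Gamma Z$ and taking expectations gives
$$J(\Gamma)\le Q(t)+2t^{-2}\operatorname{tr}\Gamma^2\le Q(t)+\tfrac13\operatorname{tr}\Gamma^2 .$$
Also $J(\Gamma)\ge Q(t)\ge\alpha$. By (12),
$$R(\Omega)\le Q(t)+\frac{t^2}{3q}+\Big(\frac{\gamma^2}3-\frac{\alpha\gamma}5\Big)\|p\|^2=Q(t)+\frac{t^2}{3q}-0.03\,\alpha^2\|p\|^2 .$$
A mixture of at most $k$ components has $\|p\|^2\ge1/k$. Since $0.03>1/36$, we get $\alpha_k\le\alpha$ for large $q$.

For equal weights on all $q$ components, Lemma 3(i) and (ii) give $R(\Omega)\ge Q(t)^{1/(1-\gamma/q)}$. This exceeds $\alpha+\alpha^2/(40k)$ for large $q$. $\blacksquare$

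**Proof of Theorem 6:** The following problem is NP-complete (Schaefer (1978); problem LO4 in Garey and Johnson (1979)). Given $N'$ three-element subsets $T$ of $\{1,\dots,N\}$, decide whether some $x\in\{0,1\}^N$ has $\sum_{i\in T}x_i=1$ for every $T$.

Let $q$ be the larger of $N+N'+1$ and a sufficiently large constant that depends only on $\alpha$. As in the previous proof, with a rational $W$, it suffices to construct rational positive definite matrices $\Omega$.

There are $2N$ components. Write the mixture weights as $(x,y)/N$, where $x,y\in\mathbb R_+^N$ and $\sum_i(x_i+y_i)=N$. Let $\varrho\in\mathbb R^q$ list the numbers $x_i+y_i-1$ and $\sum_{i\in T}x_i-1$, followed by zeros. Let $a\in\mathbb R^q$ be $q^{-5}(x-y)$, followed by zeros. Set $\Omega_{00}=1$ and
$$b=q^{-2}\varrho,\qquad\Gamma=\gamma I+ae_q'+e_qa',\qquad\gamma\in[2.6/q,\ \alpha^{-2}/q].$$
These expressions are affine in the weights, so their values at the vertices of the simplex define the components. We have $\|a\|\le q^{-4}\le\gamma/2$ and $\|b\|^2\le1/q<\gamma/2$. Hence every mixture is positive definite, and for large $q$ it satisfies (12).

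The eigenvalues of $\Gamma$ are $\gamma\pm\|a\|$ and $\gamma$. So $J(\Gamma)=\Phi(\gamma,\|a\|^2)$, where $\Phi(\gamma,A)$ is the mean of
$$(1+\gamma/z)^{-q/2}\big(1-A/(z+\gamma)^2\big)^{-1/2}$$
for $z=\sin^2\phi$ with $\phi$ uniform on $(0,\pi/2)$. Let $\kappa=Q(\alpha^{-2})/3$. Differentiating and using (4) gives, for $0\le A\le\gamma^2/4$,
$$\kappa\le\partial_A\Phi\le q^2,\qquad|\partial_\gamma\Phi|\le q^2 .$$

By (4), $\Phi$ exceeds $\alpha$ at the left end of the range of $\gamma$ and is below $\alpha$ at the right end. The integrand is monotone in $\phi$ and lies in $[0,1]$, so Riemann sums evaluate $\Phi$ to any inverse polynomial accuracy in polynomial time. A search over a grid of polynomial size therefore finds a rational $\gamma$ with
$$\big|\Phi\big(\gamma,q^{-10}(N-\tfrac18)\big)-\alpha\big|<\kappa q^{-10}/8 .$$
For this $\gamma$,
$$\Phi\big(\gamma,q^{-10}(N-\tfrac14)\big)<\alpha<\Phi(\gamma,q^{-10}N).\tag{13}$$

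If $x$ solves the instance, take $y_i=1-x_i$. Then $b=0$ and $\|a\|^2=q^{-10}N$, so $R(\Omega)>\alpha$.

Conversely, suppose some mixture has $R(\Omega)>\alpha$. By (12), $J(\Gamma)>\alpha$, so $\|x-y\|^2>N-1/4$ by (13). Furthermore, $J(\Gamma)\le\Phi(\gamma,0)+q^2\|a\|^2\le\alpha+q^{-6}$. Using (12) again,
$$\alpha<\alpha+q^{-6}-\alpha q^{-4}\|\varrho\|^2/5 .$$
For large $q$ this forces $\|\varrho\|<0.1$. A single component has $\|\varrho\|\ge1$, so $\alpha_1\le\alpha$.

The numbers $x_i+y_i-1$ sum to zero, so $\|x+y\|^2<N+0.01$. Hence
$$4x'y=\|x+y\|^2-\|x-y\|^2<0.26 .$$
Since $\max(x_i,y_i)>0.45$, we get $\min(x_i,y_i)<0.15$. Each $x_i$ is therefore within $0.25$ of $0$ or $1$. After rounding, each $\sum_{i\in T}x_i$ is an integer within $0.85$ of one, so the rounded vector solves the instance. $\blacksquare$
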